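# WORST-CASE HARDNESS OF CENTERED CONVECTION-DIFFUSION SYSTEMS BEYOND CELL PÉCLET NUMBER ONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Centered difference convection-diffusion systems on a uniform grid in $d\ge2$ dimensions are compared with arbitrary linear systems having a bounded stencil on such a grid. Condition numbers are assumed polynomially bounded, and cost is measured in the worst case over velocity fields. When the cell Péclet number is at most 1, known algorithms take nearly linear time. For every $\delta>0$, the systems with cell Péclet number at most $1+\delta$ are shown to be as hard as all stencil systems.

For the conservative scheme with divergence free flow, bounded Péclet numbers remain easy. Polynomially large ones are again as hard as all stencil systems, even if the flow has no recirculation and lies within any fixed relative distance of a uniform flow. A solver of cost $N^a$ for either hard class would solve dense systems of order $n$ in $n^{2a+o(1)}$ operations if $d=2$, and systems with boundedly many nonzeros per row and column in $n^{3a/2+o(1)}$ operations if $d=3$. These results are reductions, not unconditional lower bounds.

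**Key Words.** nonsymmetric linear systems, convection-diffusion, centered differences, cell Péclet number, computational complexity

**1. Introduction.** Solvers for the $N$ equations of a discretized convection-diffusion problem are of roughly three kinds: *general iterative*, *direct*, and *structured* methods.

The first kind includes conjugate gradients on the normal equations and the accelerated row projection methods of R. Bramley and A. Sameh [3]. They converge for every nonsingular matrix and need little storage, but their iteration counts grow with a condition number. Dereziński, Epperly and Meyer [7] showed that such growth is unavoidable when a general matrix is accessed only through matrix-vector products. Their bound does not cover algorithms that read the entries and use the differential equation.

The second kind uses the geometry of the grid. In two dimensions nested dissection [12] takes $N^{\omega/2+o(1)}$ operations, where $\omega$ is the exponent of matrix multiplication. It gains nothing from the fact that the equation is one of convection and diffusion.

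The third kind relies on sign patterns or ellipticity. Cohen *et al.* [4, 5] solve diagonally dominant systems in nearly linear time. This covers first order upwind differences for every velocity field, and centered differences when the cell Péclet number $\mathrm{Pe}=h\max_j\|v_j\|_\infty/2$ is at most 1. Here $h$ is the mesh width, $v$ is the velocity, and the diffusion coefficient is 1.

The experiments in [3] concern centered differences well beyond that range. Incomplete factorization preconditioners often failed on them, while row projections succeeded. The authors concluded that a robust solver removes the need for upwinding, and advised aligning the lines of the row partitioning with the flow. This raises the question of whether upwinding can also be given up without losing *speed*, at least when the Péclet number is moderate or the flow is well aligned. Fast algorithms for whole classes of convection-diffusion matrices are also asked for in [1, §2.1, Problem 2.2].

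This paper shows that, in the worst case, this can be done only if every polynomially conditioned system with a bounded stencil can be solved equally fast. Such systems include discrete Helmholtz, Stokes and Maxwell equations, as well as matrices with arbitrary entries. Table 1 lists the results.

| Scheme | Velocity | Cell Péclet number | Cost |
|---|---|---|---|
| convective | arbitrary | at most $1$ | nearly linear [4, 5] |
| convective | near one fixed periodic field | at most $1+\delta$ | that of all stencil systems (Theorem 3.2) |
| conservative | divergence free | $N^{o(1)}$ | $N^{1+o(1)}$ (Fact 2.2) |
| conservative | divergence free, nearly uniform | $N^{O(1)}$ | that of all stencil systems (Theorem 4.1) |

TABLE 1. *Centered Differences with Polynomially Bounded Condition Number*

The closest earlier work is that of Kyng and Zhang [11], continued in [8]. They showed that several mild generalizations of graph Laplacians are as hard as general sparse systems. Those reductions may choose the underlying graph or complex. Here the mesh, the diffusion coefficient, the boundary conditions and the scheme are prescribed, and the matrix can be changed only through the velocity.

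**2. Three Classes of Linear Systems.**

**2.1. Stencil Systems.** Fix $d\ge2$ and $q\ge1$, and let $[n]=\{1,\dots,n\}$. A *stencil matrix* $B$ has $q$ rows and $q$ columns attached to each point of $[n]^d$. An entry is zero unless the points of its row and column differ by at most 1 in each coordinate. Wider stencils are brought to this form by grouping points. Norms are Euclidean unless marked, and $B$ is scaled so that

$$\|B\|\le1,\qquad \|B^{-1}\|\le\kappa, \tag{1}$$

where $\kappa\ge2$ is a known bound. The letter $C$ denotes constants depending only on $d$ and $q$, and in Section 3.2 also on a fixed periodic profile.

**2.2. Centered Schemes.** Consider $-\Delta u+v\cdot\nabla u=f$ on a cube with zero Dirichlet data. Grid functions are defined on $[m]^d$ and vanish outside it. Let

$$(Lu)(x)=\sum_{y\sim x}\big(u(x)-u(y)\big),\qquad \|u\|_L^2=u^TLu,$$

where $y$ runs over the $2d$ neighbors of $x$. Thus $\|u\|_L^2$ is the sum of the squared differences of $u$ over all edges of $\mathbb Z^d$. With $p=hv/2$, the *convective* scheme used in [3] is

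$$(Au)(x)=(Lu)(x)+\sum_{j=1}^d p_j(x)\big(u(x+e_j)-u(x-e_j)\big), \tag{2}$$

and $\mathrm{Pe}=\max|p_j(x)|$.

A discrete incompressible flow consists of numbers $F_{xy}=-F_{yx}$ on the edges of $\mathbb Z^d$ with $\sum_{y\sim x}F_{xy}=0$. They represent $h/2$ times the velocity from $x$ to $y$. The *conservative* centered scheme is

$$(Au)(x)=(Lu)(x)+\sum_{y\sim x}F_{xy}\big(u(x)+u(y)\big)=(Lu)(x)+\sum_{y\sim x}F_{xy}u(y), \tag{3}$$

and $\mathrm{Pe}=\max|F_{xy}|$. The two schemes agree for constant velocity. In (3) one has $A+A^T=2L$, so $\|A^{-1}\|\le\|L^{-1}\|\le Cm^2$ for every flow.

**2.3. The Easy Cases.** The following published result is used only for upper bounds.

FACT 2.1 ([4, 5]). *Let $M$ be a nonsingular, row diagonally dominant matrix of order $N$, with $O(N)$ nonzeros, positive diagonal and nonpositive off-diagonal entries. A randomized algorithm solves $Mu=f$ to relative error $\epsilon$, with high probability, in $N\log^{O(1)}(N\operatorname{cond}(M)/\epsilon)$ operations.*

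This applies to (2) when $\mathrm{Pe}\le1$. Classical defect correction [9] extends it for incompressible flows.

FACT 2.2. *If $\mathrm{Pe}\le P$ with $P\ge1$, then (3) can be solved to relative error $\epsilon$, with high probability, in $NP\log^{O(1)}(NP/\epsilon)$ operations.*

*Proof.* The matrix $M=A+(P-1)L$ satisfies the hypotheses of Fact 2.1. Its symmetric part is $PL$, and $\operatorname{cond}(M)\le Cm^2$. If $Mw=Lz$, then $P\|w\|_L^2=w^TLz$, so $\|w\|_L\le\|z\|_L/P$. Hence $I-M^{-1}A=(P-1)M^{-1}L$ has $L$-norm at most $1-1/P$. If each correction $M^{-1}(f-Au)$ is computed to relative error $1/(4P\sqrt{\operatorname{cond}(L)})$, the error still contracts by $1-1/(2P)$. □

**2.4. Simulation of One System by Another.** A nonsingular matrix $A$ *simulates* $B$ if there are sparse matrices $E$ and $D$ with

$$\|I-DA^{-1}EB\|\le\tfrac14 . \tag{4}$$

The system $B\xi=b$ is then solved by iterating

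$$\xi\leftarrow\xi+DA^{-1}E(b-B\xi). \tag{5}$$

Each step halves the error, even if the solve with $A$ has relative error $1/(4\|D\|\,\|A^{-1}\|\,\|E\|)$.

In both constructions below, $A$, $E$ and $D$ are written down in a number of rational operations proportional to the order of $A$. Their entries have $O(\log n)$ bits when the entries of $B$ and the parameters do.

**3. The Threshold Pe = 1.** The reduction has two steps. First $B$ is replaced by a grid network with weights of both signs. Then the network is realized by small leaks between the traps of a periodic velocity field.

**3.1. Signed Networks.** A *network matrix* on $[m']^d$ has the form

$$(KU)_X=\sum_{Y\sim X}w_{XY}(U_X-U_Y), \tag{6}$$

with $U_Y=0$ outside $[m']^d$. The weights are real and need not be symmetric.

LEMMA 3.1. *For every stencil matrix satisfying (1) there is a nonsingular network matrix with $m'\le Cn$, $|w_{XY}|\le2$ and $\|K^{-1}\|\le C\kappa n$, such that $B^{-1}=J^TK^{-1}J$, where $J$ consists of distinct columns of the identity.*

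*Proof.* The weights in each row will sum to 1. Row $X$ of $KU=f$ then says that $U_X$ equals $f_X$ plus an affine combination of neighboring values. These combinations are first described as a circuit and then placed on the grid.

The *primary* nodes are one node $\xi_i$ for each unknown of $B$ and one ground node $g_x$ for each $x\in[n]^d$. The node $g_x$ copies $g_{x-e_1}$, or the boundary value 0 if $x_1=1$. If row $i$ is attached to $x$, the node $\xi_i$ copies the value

$$\xi_i-\sum_jB_{ij}(\xi_j-g_x). \tag{7}$$

This value is formed by a chain of nodes $(\alpha,\beta,\gamma)\mapsto\alpha-B_{ij}\beta+B_{ij}\gamma$, one for each position in the stencil. Primary values are distributed to these chains by trees of copying nodes. Each node then meets at most four wires, and each $x$ accounts for at most $C$ nodes.

Place the nodes belonging to $x$ at fixed rational positions in the unit cube at $x$. Draw each wire as a polygonal arc with axis-parallel segments and rational corners, with the wires at a node leaving it in different directions. Wires that differ by an integer translation are drawn as translates. The wires entering $g_x$ for $x_1=1$ start on a face of a cube which contains the drawing with a bounded margin.

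Only finitely many shapes occur, independently of $n$ and $B$. After small detours are inserted, wires meet only at common end nodes or where exactly two segments cross at right angles. Magnify by a fixed integer so that all nodes, corners and crossings lie in $4\mathbb Z^d$. Each grid point along a wire copies its predecessor.

At a crossing point $Z$, label the surrounding points in the plane of the crossing by compass directions, so that the wires arrive from $\mathsf W$ and $\mathsf S$. Use the rules

$$U_Z=\tfrac12(U_{\mathsf W}+U_{\mathsf S}),\qquad U_{\mathsf{SE}}=U_{\mathsf S},\qquad U_{\mathsf{NW}}=U_{\mathsf W},$$

$$U_{\mathsf E}=2U_Z-U_{\mathsf{SE}},\qquad U_{\mathsf N}=2U_Z-U_{\mathsf{NW}}.$$

They give $U_{\mathsf E}=U_{\mathsf W}$ and $U_{\mathsf N}=U_{\mathsf S}$, apart from terms in $f$. This is an affine version of the standard planar crossover [13]. Finally, each unused grid point copies a neighbor that is closer to the set of used points.

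Now let $KU=f$. After the crossing rules are substituted, the dependence among nonprimary points is acyclic and has bounded depth. Each nonprimary value is therefore its intended combination of nearby primary values plus a bounded combination of nearby entries of $f$. The primary equations become

$$g_x-g_{x-e_1}=f'_x,\qquad \sum_jB_{ij}(\xi_j-g_x)=f'_i,\qquad \|f'\|\le C\|f\|,$$

with $g_x=0$ for $x_1=0$. Hence $\|g\|\le Cn\|f\|$ and $\|U\|\le C\kappa n\|f\|$, which also proves nonsingularity. If $f$ equals $b$ at the nodes $\xi_i$ and vanishes elsewhere, then $g=0$ and $B\xi=b$. □

**3.2. Realization by a Velocity Field.** Fix integers $0<t_-<t_+<\ell$ and a rational, $\ell$-periodic profile $\varphi$ on $\mathbb Z$ with

$$\varphi(t_-)=-1,\qquad\varphi(t_+)=1,\qquad|\varphi(t)|<1\ \text{ at all other residues.}$$

An example is a rational approximation of $-\sin(2\pi t/\ell)$ with $\ell$ divisible by 4. Thus any fixed number of grid points per wavelength can be demanded.

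THEOREM 3.2. *Let $B$ satisfy (1) and let $0<\delta\le1$. There is a field $p$ on a grid of side $m\le Cn$, with*

$$|p_j(x)-\varphi(x_j)|\le\delta\quad\text{for all $x$ and $j$},$$

*whose convective matrix (2) simulates $B$. In particular $\mathrm{Pe}\le1+\delta$. Moreover $\|E\|,\|D\|\le C$ and $\|A^{-1}\|\le C(\kappa n)^3/\delta$.*

*Proof.* The argument is aggregation of a nearly decomposable Markov chain, as in [17], with couplings that may be negative. Take $K$ and $J$ from Lemma 3.1, and let $\Gamma=C\kappa n\geq 1$ bound $\|K^{-1}\|$. Put $m=\ell m'-1$, and let $A_0$ be (2) with $p_j(x)=\varphi(x_j)$.

In one dimension, $-A_0$ generates a continuous time walk that moves right at rate $1-\varphi(t)$, moves left at rate $1+\varphi(t)$, and is killed at $0$ and $m+1$. Its closed classes are the *wells* $(k-1)\ell+[t_-,t_+]$ for $k\in[m']$. Let $\pi_k$ be the stationary distribution of well $k$, and let $h_k(t)$ be the probability of ending in well $k$ from $t$.

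In $d$ dimensions $A_0$ is the Kronecker sum of these operators, and the wells are products indexed by $X\in[m']^d$. Let $H$ have columns $\bigotimes_jh_{X_j}$, and let $\Pi$ have rows $\bigotimes_j\pi_{X_j}$. These are sparse matrices of norm at most $C$, and

$$A_0H=0,\qquad \Pi A_0=0,\qquad\Pi H=I.$$

From any starting point a coordinate can reach only a bounded interval, and up to translation there are finitely many such finite chains. So $e^{-sA_0}-H\Pi$ has a bounded stencil, and its entries decay exponentially in $s$, uniformly in $m$. Its integral $G$ over $s\ge0$ therefore satisfies

$$\|G\|\le C,\qquad GA_0=I-H\Pi. \tag{8}$$

Next the leaks are introduced. Let $Y=X\pm e_j$, and consider the face of well $X$ that looks toward $Y$. On this face $p_j=\pm1$. Let $\mu_{XY}$ be the stationary probability of the face. Let $\gamma_{XY}$ be the probability that a walk started one step outside the face ends in well $Y$, or is killed if $Y\notin[m']^d$. This probability is the same at all points of the face, because the other coordinates never leave their wells. Both numbers are positive and rational, and they take finitely many values.

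On this face set

$$p_j=\pm\Big(1-\frac{\tau\,w_{XY}}{\mu_{XY}\gamma_{XY}}\Big).$$

Doing so for all faces gives $A=A_0+\tau A_1$ with $\|A_1\|\le C$. The function $HU$ equals $U_X$ one step inside the face and $(1-\gamma_{XY})U_X+\gamma_{XY}U_Y$ one step outside. The face therefore contributes $w_{XY}(U_X-U_Y)$ to $(\Pi A_1HU)_X$, and

$$\Pi A_1H=K. \tag{9}$$

Suppose that $Au=f$, and write $u=HU+z$ with $U=\Pi u$. By (8) and (9),

$$z=G(f-\tau A_1u),\qquad KU=\tau^{-1}\Pi f-\Pi A_1z. \tag{10}$$

For $\tau\le1$ it follows that $\|u\|\le C\Gamma\tau^{-1}\|f\|+C\Gamma\tau\|u\|$. When $\Gamma\tau$ is below a small constant, $A$ is thus nonsingular and $\|A^{-1}\|\le C\Gamma/\tau$.

Take $E=\tau HJ$ and $D=J^T\Pi$. For $f=Eb$ one has $\|u\|\le C\Gamma\|b\|$, and then $\|z\|\le C\tau\Gamma\|b\|$. The second equation of (10) gives

$$\|Du-B^{-1}b\|=\|J^TK^{-1}\Pi A_1z\|\le C\tau\Gamma^2\|b\|.$$

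Choose $\tau=\delta/(C'\Gamma^2)$ with $C'$ large. Since $\|B\|\le1$, this yields (4) and all the stated bounds. □

The Péclet number exceeds 1 exactly on the faces where $w_{XY}<0$. Only the ratios of the leak rates determine the aggregated system, so an arbitrarily small excess gives negative weights their full effect.

**4. Nearly Uniform Incompressible Flow.** The preceding field is compressible and has many stagnation points. At the opposite extreme is uniform flow along a grid direction. This is Problem 1 of [3], on which the Kaczmarz method with aligned lines needed only eight iterations for $N=13824$. The next theorem finds hard systems arbitrarily near this flow. Let $F^0$ be the unit flow in direction $e_1$, so that $F^0_{x,x\pm e_1}=\pm1$ and $F^0$ vanishes on all other edges.

THEOREM 4.1. *Let $B$ satisfy (1) and let $0<\eta\le1/2$. There are a number $P\le(\kappa/\eta)^C$, a grid of side*

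$$m\le C\eta^{-1}\big(n+\log(\kappa/\eta)\big)\log\kappa,$$

*and an incompressible flow with $|F_{xy}-PF^0_{xy}|\le\eta P$ on every edge, whose conservative matrix (3) simulates $B$. The edges of positive flux contain no directed cycle. Moreover $\|D\|\le1$ and $\|E\|\le C\kappa P$.*

Without diffusion, (3) is a leapfrog recurrence in the direction of the flow. Weak eddies can program it to carry out a recurrence associated with $B$. That recurrence is unstable, but its bounded solution approximates $B^{-1}b$, and a small amount of diffusion selects this solution. The use of a boundary value problem to extract the bounded solution of an unstable recurrence goes back to Olver [15].

**4.1. Eddies.** Let $m=2R+2$. Write grid points as $(c,i)$, where $c\in[m]$ is the *column* and $i\in[m]^{d-1}$ is the *line*. Color a point black or white according to the parity of the sum of its coordinates. Write $A=L+PS$, where $S$ is the skew-symmetric matrix of the flow $F/P$. Rows of $S$ at white points involve only black values, and conversely.

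Each line has one black point in columns $\{2s-1,2s\}$. The values of a grid function at these points form its *state* $z_s$, for $1\le s\le R+1$. Columns $\{2s,2s+1\}$ form *slab* $s$, for $1\le s\le R$. For the flow $F^0$, the white rows of $S$ in slab $s$ give $z_{s+1}-z_s$.

Let $i$ and $j$ be adjacent lines, named so that $(2s,i)$ is black. An *eddy* of strength $\alpha$ adds flux $\alpha$ around the square

$$(2s,i)\to(2s,j)\to(2s+1,j)\to(2s+1,i)\to(2s,i).$$

Only eddies with $|\alpha|\le\eta$ are used, and those in one slab lie on disjoint pairs of lines. The flow remains incompressible, and no edge is changed by more than $\eta$. Every flux in direction $e_1$ remains positive, and the transverse edges with nonzero flux in a column form a matching. So there is no directed cycle.

If $(a_i,a_j)$ and $(a_i',a_j')$ are the relevant entries of $z_s$ and $z_{s+1}$, the two white rows at an eddy are

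$$a_i'-\alpha a_j'-(1-\alpha)a_i,\qquad(1+\alpha)a_j'-\alpha a_i-a_j.$$

Hence the white rows of slab $s$ give

$$Y_s(z_{s+1}-G_sz_s), \tag{11}$$

where $Y_s$ and $G_s$ are the identity except for one block at each eddy,

$$Y=\begin{bmatrix}1&-\alpha\\0&1+\alpha\end{bmatrix},\qquad G=\frac1{1+\alpha}\begin{bmatrix}1&\alpha\\\alpha&1\end{bmatrix}.$$

In particular $\|Y_s^{-1}\|\le C$. For adjacent lines and $\lambda>0$, define the *gate*

$$g_{ij}(\lambda)=I+\tfrac{\lambda-1}2(e_i-e_j)(e_i-e_j)^T,$$

where $e_i$ now denotes the unit vector of line $i$. An eddy applies the gate with $\lambda=(1-\alpha)/(1+\alpha)$, and $g_{ij}(\lambda)g_{ij}(\lambda')=g_{ij}(\lambda\lambda')$. A gate with any rational $\lambda>0$ is therefore obtained from $O(1+\eta^{-1}|\log\lambda|)$ successive eddies, by passing monotonically from 1 to $\lambda$ through rationals whose consecutive ratios lie between $1/(1+\eta)$ and $1+\eta$.

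**4.2. Registers.** A *register* is a pair of adjacent lines $i,j$, with vector $r=e_i-e_j$. Its *reading* in a state $z$ is $r^Tz/2$. Different registers use different lines. The matrix $I+\frac\sigma2r\,r'^T$ adds $\sigma$ times the reading of $r'$ to that of $r$ and leaves all other readings unchanged.

LEMMA 4.2. *Let the registers $r$ and $r'$ lie in a box of at least 5 and at most $C$ lines, and let $\sigma$ be rational. Then $I+\frac\sigma2r\,r'^T$ is a product of at most $C$ gates inside that box, with rational parameters satisfying $\lambda^{\pm1}\le C(1+|\sigma|)$.*

*Proof.* Number the lines of the box along a path that visits each of them once. The gates $g_{12}$ and $g_{23}$ fix the orthogonal complement of the plane spanned by $e_1-e_2$ and $e_2-e_3$. In that basis they are

$$g_{12}(\lambda)=\begin{bmatrix}\lambda&\frac{1-\lambda}2\\0&1\end{bmatrix},\qquad g_{23}(\lambda)=\begin{bmatrix}1&0\\\frac{1-\lambda}2&\lambda\end{bmatrix}.$$

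Multiplication gives

$$V=g_{23}(\tfrac12)\,g_{12}(\tfrac53)\,g_{23}(3)=\begin{bmatrix}2&-1\\0&\frac54\end{bmatrix},\qquad Vg_{12}(\lambda)V^{-1}g_{12}(\tfrac1\lambda)=\begin{bmatrix}1&\frac{\lambda-1}2\\0&1\end{bmatrix}.$$

Taking $\lambda\ge1$, and inverting if necessary, gives every rational upper shear with eight gates. Lower shears follow by symmetry.

A cyclic permutation of the three lines acts on their plane as an integer matrix of determinant 1 and fixes its complement, so it is a fixed product of shears. The same holds for any three consecutive lines. These 3-cycles generate the alternating group on the box, which is 3-transitive because there are at least five lines. Conjugating the upper shear therefore gives

$$Z_{ijk}(\beta)=I+\beta(e_i-e_j)(e_i+e_j-2e_k)^T$$

for any distinct lines $i,j,k$ of the box and any rational $\beta$. For $r=e_i-e_j$ and $r'=e_k-e_l$,

$$Z_{ijl}(\sigma/4)\,Z_{ijk}(-\sigma/4)=I+\tfrac\sigma2r\,r'^T.\qquad\square$$

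**4.3. A Recurrence for the Stencil System.** Group the unknowns of $B$ into layers $\xi_1,\dots,\xi_n$ by their first coordinate. Extend $B$ by the identity to an operator $\hat B$ on square summable sequences of layers indexed by $\mathbb Z$. Extend $b$ and $\xi=B^{-1}b$ by zero. With $\theta=1/(32\kappa)$, define

$$(B_\theta\zeta)_t=(\hat B\zeta)_t+\theta(\zeta_{t+2}-\zeta_{t-2}).$$

The equation $B_\theta\zeta=b$ is the explicit recurrence

$$\zeta_{t+2}=\zeta_{t-2}+\theta^{-1}\big(b_t-(\hat B\zeta)_t\big). \tag{12}$$

For an integer $T\ge2$, let $\Omega$ multiply layer $t$ by $2^{\min\{T,\operatorname{dist}(t,[n])\}}$. The following is a Combes-Thomas estimate [6].

LEMMA 4.3. *The operators $B_\theta^{-1}$, $\Omega B_\theta^{-1}\Omega^{-1}$ and $\Omega^{-1}B_\theta^{-1}\Omega$ exist and have norm at most $2\kappa$. The sequence $\xi^\theta=B_\theta^{-1}b$ satisfies $\|\xi^\theta-\xi\|\le\|\xi\|/8$.*

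*Proof.* The weight $\Omega$ commutes with $\hat B$, and it changes by a factor of at most 4 over two layers. Hence $B_\theta-\hat B$ and both of its conjugates have norm at most $8\theta=1/(4\kappa)$. The Neumann series gives the first claim. Also $\xi-\xi^\theta=B_\theta^{-1}(B_\theta-\hat B)\xi$, which has norm at most $4\kappa\theta\|\xi\|=\|\xi\|/8$. □

**4.4. Proof of Theorem 4.1.** Give each point of $[n]^{d-1}$ a group of $8q$ consecutive lines, so that the groups fill $[8qn]\times[n]^{d-2}$. These lines form four *banks* of registers, each able to hold one layer. Layer $t$ is assigned to bank $t\bmod4$.

*Construction.* For each $t$ in $W=\{1-T,\dots,n+T\}$, in increasing order, a *stage* of consecutive slabs performs (12). Since $(\hat B\zeta)_t$ involves only layers $t-1$, $t$ and $t+1$, the linear part of (12) adds to registers of one bank multiples of nearby registers in the other three. The multipliers are at most $32\kappa$ in modulus.

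These additions commute. Each lies in a bounded box that meets at most $C$ of the other boxes, so they can be performed in at most $C$ rounds with disjoint boxes in each round. By Lemma 4.2 a stage consists of at most $C$ rounds of disjoint gates with $\lambda^{\pm1}\le C\kappa$. By Section 4.1 it fits in $\Lambda\le C\eta^{-1}\log\kappa$ slabs. Take $\Lambda\ge4q$ and leave the last slab of each stage free of eddies. Then $R=\Lambda(n+2T)$, and the cube has enough lines.

Let $f$ vanish except in the white rows of these last slabs. In stage $t$ it is the combination of register vectors of bank $(t+2)\bmod 4$ with coefficients $\theta^{-1}b_t$. Put

$$P=2^T,\qquad Eb=Pf.$$

For $t\in[n]$, layer $t$ of $Du$ is the reading of bank $t\bmod4$ at the end of stage $t-2$. The bounds on $\|D\|$ and $\|E\|$ are immediate.

Below, $Q$ denotes quantities bounded by $(\kappa/\eta)^C$, *independently of $n$ and $T$*. Both $\Lambda$ and the norm of any product of consecutive matrices $G_s$ within one stage are such quantities.

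*A comparison function.* Define a grid function $\bar u$ that is zero at white points. At the start of stage $t$, its state is the combination of register vectors that holds $\xi^\theta_{t-2},\dots,\xi^\theta_{t+1}$. Within a stage its states are obtained by setting (11) equal to $f$. These definitions agree where stages meet, because $\xi^\theta$ satisfies (12). Since $\|b\|\le\|\xi\|$, summing squares over the stages gives

$$\|\bar u\|_L\le C\|\bar u\|\le Q\|\xi\|.$$

Moreover $S\bar u=f+\rho$, where $\rho$ is supported on the white points of columns 1 and $m$. Up to sign, its nonzero entries are entries of the first and last states. These states hold layers at distance at least $T-1$ from $[n]$. Lemma 4.3 therefore gives

$$P\|\rho\|\le C\kappa\|\xi\|.$$

*The effect of diffusion.* Let $u=A^{-1}Eb$ and $w=\bar u-u$. Then

$$(L+PS)w=L\bar u+P\rho. \tag{13}$$

Columns 1 and $m$ adjoin the Dirichlet boundary, so $|w^T\rho|\le\|w\|_L\|\rho\|$. Multiply (13) by $w^T$ and use the skew symmetry of $S$ to obtain

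$$\|w\|_L\le\|\bar u\|_L+P\|\rho\|\le Q\|\xi\|. \tag{14}$$

Substituting this back into (13) gives

$$\|Sw-\rho\|=P^{-1}\|L(\bar u-w)\|\le Q\|\xi\|/P. \tag{15}$$

*The error in the registers.* Define a sequence $\zeta$ from the readings of $w$. The layers $\zeta_{-1-T},\dots,\zeta_{2-T}$ are read from the first state. For $t\in W$, the layer $\zeta_{t+2}$ is read at the end of stage $t$. All other layers are zero. Each reading is half the difference of two values of $w$ at grid distance two, and each edge is involved a bounded number of times. By (14),

$$\|\zeta\|\le C\|w\|_L\le Q\|\xi\|. \tag{16}$$

The vector $\rho$ vanishes in all slabs. By (11) and (15), stage $t$ acts on the readings of $w$ as the linear part of (12), up to an error $\epsilon_t$ with

$$\Big(\sum_{t\in W}\|\epsilon_t\|^2\Big)^{1/2}\le Q\|\xi\|/P.$$

Between the stage that writes a layer and the stage that overwrites it, the reading of its bank is changed only by three such errors. Thus for $t\in W$, the layer $(B_\theta\zeta)_t$ is a bounded linear function of $\epsilon_{t-3},\dots,\epsilon_t$, where absent stages count as zero. Consequently

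$$B_\theta\zeta=\zeta'+\zeta'',\qquad\|\zeta'\|\le Q\|\xi\|/P,\qquad\|\zeta''\|\le2\|\zeta\|,$$

where $\zeta'$ is supported in $W$ and $\zeta''$ outside $W$.

The weight $\Omega$ equals 1 on $[n]$ and $2^T=P$ outside $W$. Lemma 4.3 and (16) now give

$$\|Dw\|=\big\|\zeta|_{[n]}\big\|\le2\kappa\big(\|\zeta'\|+P^{-1}\|\zeta''\|\big)\le Q\|\xi\|/P.$$

Since $D\bar u=\xi^\theta|_{[n]}$,

$$\|DA^{-1}EB\xi-\xi\|\le\big(\tfrac18+Q/P\big)\|\xi\|.$$

The last $Q$ does not depend on $T$. Taking the least $T\ge2$ with $2^T\ge8Q$ proves (4). It also gives $P\le(\kappa/\eta)^C$ and the stated bound on $m=2R+2$. □

**5. Connection with Dense and General Sparse Systems.** Say that a class of systems has *exponent at most* $a$ if the following holds for every constant $c$. Its members of order $N$, with data of at most $c\log N$ bits per entry and condition number at most $N^c$, can be solved to relative error $N^{-c}$ in $N^{a+o(1)}$ operations, with failure probability at most $N^{-c}$. For stencil systems this is required for every fixed $q$. Either arithmetic operations or bit operations may be counted in the reductions.

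COROLLARY 5.1. *Fix $d\ge2$, $\delta>0$ and $0<\eta\le1/2$. If one of the following classes has exponent at most $a$, then all three do:*

1. *stencil systems in dimension $d$;*
2. *convective systems (2) with $\mathrm{Pe}\le1+\delta$;*
3. *conservative systems (3) whose flow has no directed cycle and is within relative distance $\eta$ of a positive multiple of $F^0$.*

*Proof.* The second and third classes are contained in the first. Conversely, let $B$ be a stencil matrix with $\kappa=n^{O(1)}$. Theorems 3.2 and 4.1 give simulating matrices of order $O(n^d)$ and $O(n^d\log^dn)$, respectively. The norms of $A$, $A^{-1}$, $E$ and $D$ are polynomially bounded. Hence $O(\log n)$ steps of (5) suffice, each solved to inverse polynomial accuracy and rounded to $O(\log n)$ bits. □

Stencil systems in turn contain systems with no geometric structure. The three dimensional layout below is of the type introduced by Kolmogorov and Barzdin [10].

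COROLLARY 5.2. *Suppose that the second or third class of Corollary 5.1 has exponent at most $a$. If $d=2$, dense systems have exponent at most $2a$. If $d=3$, systems with at most $\Delta$ nonzeros in each row and column have exponent at most $3a/2$, for every fixed $\Delta$.*

*Proof.* Let $M\xi=b$ have order $n$, with $\|M\|\le1$ and $\|M^{-1}\|=n^{O(1)}$.

For $d=2$, attach two unknowns $\xi_{ij}$ and $s_{ij}$ to $(i,j)\in[n]^2$. The first equation at $(i,j)$ sets $s_{ij}$ equal to $M_{ij}\xi_{ij}$ plus the values $s_{ij'}$ at those neighbors $j'=j\pm1$ in $[n]$ that are farther from $i$. If $i\ne j$, the second equation copies $\xi_{ij}$ from its neighbor in column $j$ nearer the diagonal. If $i=j$, the second equation is $s_{ii}=b_i$. This is a stencil system with $2n^2$ unknowns, and the values $\xi_{jj}$ solve $M\xi=b$.

For $d=3$, let $\nu=\lceil\sqrt n\rceil$. Place unknown $i$ and equation $i$ at a point $(i_1,i_2,0)$, with distinct pairs $(i_1,i_2)\in[\nu]^2$. Color the nonzero positions $(i,j)$ greedily with colors in $[2\Delta\nu]$, so that positions sharing $j_2$ or sharing $i_1$ get different colors. For a position of color $k$, use the path

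$$(j_1,j_2,0)\to(j_1,j_2,k)\to(i_1,j_2,k)\to(i_1,i_2,k)\to(i_1,i_2,0).$$

No grid point lies on more than $2\Delta+2$ segments. Carry $\xi_j$ along its path with one new unknown and one copying equation per step, and use the last copy in equation $i$. Padding with identity equations gives a stencil system with $O(n^{3/2})$ unknowns, which is also the cost of the construction.

In both cases, for an arbitrary right hand side, the auxiliary unknowns are eliminated by summation along paths. What remains is a system with matrix $M$ and a polynomially bounded right hand side. The stencil matrix is therefore polynomially conditioned, and Corollary 5.1 applies. □

In two dimensions, then, the exponent $\omega/2$ of nested dissection cannot be improved for either class unless polynomially conditioned dense systems can be solved faster than matrices can be multiplied. This conclusion would be empty if $\omega=2$.

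The three dimensional conclusion does not depend on $\omega$. An exponent below $4/3$ for the seven point matrices would give a subquadratic solver for general polynomially conditioned systems with boundedly many nonzeros per row and column. A nearly linear solver would give cost $n^{3/2+o(1)}$. The bounds of Peng and Vempala [16] and Nie [14] for that problem are superquadratic, and conditional quadratic lower bounds for sparse systems are studied in [2].

**6. Discussion and Summary.** The condition $\mathrm{Pe}\le1$ is usually imposed to obtain a discrete maximum principle. Theorem 3.2 shows that it also marks a change in worst-case complexity. Up to that value nearly linear algorithms exist, and any larger bound admits systems as hard as an arbitrary stencil system.

Incompressibility moves the boundary. Fact 2.2 gives almost linear cost for $\mathrm{Pe}=N^{o(1)}$, so the large Péclet numbers in Theorem 4.1 are needed unless all stencil systems are easy. Since $P$ in that theorem depends only on $\kappa$ and $\eta$, even the restriction $\mathrm{Pe}\le N^\gamma$ leaves room to simulate stencil systems with condition number $N^{\gamma/C}$. At large Péclet numbers, a positive definite symmetric part, the absence of recirculation and close alignment with the grid can all hold in a hard system.

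The results have three limitations. First, they are reductions and prove no unconditional superlinear lower bound. Second, the hard fields depend on the mesh and contain a small component at the grid scale, so nothing is asserted about one fixed smooth field. Third, they concern accurate solution of the algebraic equations, not approximation of the differential equation.

In summary, the robustness observed in [3] is not in question, since row projections converge on all of these systems. But a nearly linear solver for either of the two hard classes would be a nearly linear solver for every polynomially conditioned stencil system. For first order upwind differences such a solver already exists.
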